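# The Complexity of $K$-Step Hard-Contact Simulation and Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Many contact simulators advance by solving one convex program per time step. Each program is solvable in polynomial time, and we ask whether a chain of $K$ of them is too. We study frictionless equal discs among segments, the dynamic navigation model of Pan (2026), with a Slater point at every step. We prove that $K$ steps can amplify a perturbation of size $2^{-2^{\Omega(K)}}$ to constant size. A softened contact model therefore needs doubly exponential stiffness to follow the hard one. Predicting the final position of one disc to constant accuracy is polynomial-time equivalent to the exact nearest-point problem for polyhedra given by arithmetic circuits. In particular it is PosSLP-hard, and so is finding an approximately stationary value of a single scalar control. For general constrained stages, deterministic gradient methods need $\Omega(2^K)$ calls on problems that one Hessian evaluation determines. If every force carries a little noise, simulation and smoothed control of the discs take polynomial time.

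## 1 Introduction

Planning and learning in robotics rely on simulators that resolve contact by optimization. Convex contact steps are popular because each has a unique solution that can be computed to any accuracy in polynomial time (Anitescu, 2006; Beker et al., 2026). A controller, however, needs the result of many consecutive steps.

Pan (2026) studies such chains as $K$-level optimization. His method softens each constraint over a band of fixed width and solves the softened problem with gradient steps. He also gives an abstract instance on which a band of width $\epsilon$ forces $\Omega(\epsilon^{-(K+3)/4})$ calls for zero-respecting methods. Both results concern the surrogate. They do not say how thin the band must be, how hard the original problem is, or whether robots can produce the obstruction. We ask:

> *Each hard-contact step is an easy convex program. Is a chain of $K$ steps easy to simulate and to control?*

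If each step is Lipschitz, errors grow at most exponentially, and $O(K)$ digits suffice even for chaotic dynamics. Hard contact behaves differently.

- **Doubly exponential sensitivity.** Discs in one fixed scene amplify a perturbation by $2^{2^{\Omega(K)}}$. This is optimal up to the constant in the top exponent (Section 4.1).
- **The exact complexity of simulation.** Constant-accuracy simulation is complete for the nearest-point problem with circuit-encoded data. The hardness carries over to control with one scalar variable (Section 4.2).
- **An exponential cost of being matrix-free.** For general stages, deterministic gradient methods need $\Omega(2^K)$ calls at constant accuracy (Section 4.3).
- **Polynomial time under noise.** Random forces of size $w$ reduce the cost of simulation to a polynomial in the input length and $\log(1/w)$ (Section 4.4).

## 2 Related Work

**Contact simulation and control.** Our scheme is frictionless time stepping with linearized gaps (Stewart & Trinkle, 1996; Maury, 2006). Earlier hardness results for mechanics use Coulomb friction at a single instant (Baraff, 1991) or exponentially long runs (Reif & Tate, 1993). Elastic balls can carry out Boolean logic (Fredkin & Toffoli, 1982). Here each step is convex, every step is listed in the input, and the computation is analog. Randomized smoothing through contact was studied by Suh et al. (2022), and our control algorithm under noise is a standard zeroth-order method (Nesterov & Spokoiny, 2017). What we add there is a guarantee that the required simulations can be computed.

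**Sensitivity of parametric programs.** Under Slater's condition, the solution of a smooth strongly convex program is Hölder continuous in its parameters. An example of Robinson (1982) shows that it need not be Lipschitz; see Mestres et al. (2023). Pan (2026) chains nearly parallel constraints whose angle is a parameter of the instance. Our relay realizes the mechanism of these two examples with discs. Its angle is computed by the discs themselves, so it can be doubly exponentially small in a scene with short coordinates.

**Exact numerical computation.** PosSLP asks whether an arithmetic circuit computes a positive integer (Allender et al., 2009). It captures polynomial time with unit-cost rational arithmetic, and the sum-of-square-roots problem reduces to it. It is not known to be in P or to be NP-hard (Bürgisser & Jindal, 2023). The known upper bounds lie in the counting hierarchy (Allender et al., 2009; Meiburg, 2026).

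The plan of computing with tiny numbers and then amplifying a sign follows Etessami & Yannakakis (2009, 2010), who used it for recursive Markov chains and Nash equilibria. Obtaining products from reciprocals is classical and is used by Abrahamsen et al. (2018). We know of no earlier result of this kind for convex contact dynamics.

## 3 Problem Statement

A $K$-level control problem has a control $x$ in a convex set $\mathcal X$, an initial state $y_0$, and states
$$y_i=\arg\min_y\{g_i(x,y_{i-1},y):G_l(y_{i-1},y)\le0\ \text{for all }l\}.$$
The energies $g_i$ are strongly convex in $y$, and the constraints $G_l$ are convex in $y$. The loss is $\varphi(x)=F(x,y_1,\dots,y_K)$. A control is *$\epsilon$-stationary* if $\|x-\operatorname{proj}_{\mathcal X}(x-\nabla\varphi(x))\|\le\epsilon$. We apply this notion only to smooth losses.

### 3.1 Motivating problem: multi-robot navigation

There are $N$ discs of diameter $1$ and finitely many fixed segments in the plane. An *edge* $e$ is a pair of discs, or a disc and a segment. Its *clearance* $D_e(p)$ at a configuration $p\in\mathbb R^{2N}$ is the distance between the two centers, or between the center and the segment, minus $1$. A configuration is collision-free if all clearances are nonnegative. Define the slack and the feasible polyhedron by
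$$\operatorname{sl}_e(p,y)=D_e(p)+\langle\nabla D_e(p),y-p\rangle,\qquad C(p)=\{y:\operatorname{sl}_e(p,y)\ge0\ \text{for all }e\}.$$
The discs start at rest at a collision-free $q^0=q^{-1}$ and move by
$$q^i=\operatorname{proj}_{C(q^{i-1})}(T^i),\qquad T^i=2q^{i-1}-q^{i-2}+a^i.\tag{1}$$
We call $T^i$ the *target* and $a^i$ the *force*.

This is Pan's dynamic model with the velocities eliminated and the force scaled by $(\Delta t)^2/m_{\rm mass}$. Each $D_e$ is convex, so every $q^i$ is collision-free. Hence $q^i\in C(q^i)$, and (1) is always defined. We use Pan's task loss $\sum_r\bigl(\sqrt{1+\|q_r^K-p_r^{\rm goal}\|^2}-1\bigr)$.

A run has *margin* $\sigma$ if, for every $i$, some $z$ satisfies $\operatorname{sl}_e(q^{i-1},z)\ge\sigma$ for all $e$ and $\|z_r-q_r^{i-1}\|\le1$ for all discs $r$. This is a quantitative Slater condition. We write $X$ for the first coordinate of disc 1 at time $K$.

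### 3.2 Decision problems

**Simulate.** The input lists rational segments, a rational $q^0$, rational forces $a^1,\dots,a^K$, and a rational $\sigma>0$. Its bit length is $L$. It is promised that the run has margin $\sigma$ and that $|X|\ge2$. Decide whether $X>0$.

**Nearest.** The input is a straight-line program that starts from $1$, uses $+,-,\times$, and computes the entries of $M\in\mathbb Z^{m\times n}$, $b$, $c$ and $\gamma$. It is promised that $\{\xi:M\xi\ge b\}$ is nonempty. Let $\xi^*$ be its point of least norm. Decide whether $\langle c,\xi^*\rangle>\gamma$.

The case $c=0$ of Nearest is PosSLP.

## 4 The Cost of Hard Contact

### 4.1 How thin must the band be?

**Theorem 1 (Doubly exponential sensitivity).** *There are a constant $c_0>0$ and a fixed set of segments with the following property. For every large $K$, there are two $K$-step runs with at most $K$ discs, margin $c_0$, and the same forces of norm at most $1$ per disc, such that:*

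- *their initial configurations differ by at most $2^{-2^{c_0K}}$;*
- *one has $X\ge2$ and the other has $X\le-2$.*

*With a fixed number of discs, the same holds with the bound $2^{-2^{c_0\sqrt K}}$.*

Conversely, a sufficiently small initial error $\epsilon$ in these runs grows to at most $\operatorname{poly}(K)\,\epsilon^{2^{-K}}$, by (11) below.

Now soften the constraints. A *soft step* minimizes
$$\tfrac12\|y-T^i\|^2+\sum_l\psi\bigl(\langle n_l(q^{i-1}),\Delta_l(y)\rangle-1\bigr).\tag{2}$$
Here $\Delta_l(y)$ runs over the differences of two centers and the differences of a center and a segment endpoint. The normals $n_l$ have norm at most $1$ and a fixed Lipschitz constant. The wall $\psi$ is convex and vanishes on $[1,\infty)$, and $\psi'$ is $k_{\rm wall}$-Lipschitz. Pan's surrogate with band width $d\le1$ and height $\Gamma$ has this form, with $k_{\rm wall}=O(\Gamma/d^2)$.

**Corollary 2 (Soft contact).** *If the soft chain predicts $X$ within distance $1$ on both runs of Theorem 1, then $k_{\rm wall}\ge2^{2^{\Omega(K)}}$.*

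**Sketch of proof.** A disc stores a number as its deviation from a planned path. Flat walls and head-on collisions perform exact linear operations on these numbers, and a corner gives exact reciprocals. The discs can therefore square a number repeatedly. A two-disc relay takes a helper $\alpha$ and a number $s$ with $|s|\ge\alpha^2$, and returns a number of size about $\alpha$ with the sign of $s$. Using the repeated squares as helpers in reverse order lifts a doubly exponentially small $s$ to constant size (Appendix A).

### 4.2 The complexity of simulation

**Theorem 3 (Completeness).** *Nearest reduces to Simulate by a polynomial-time many-one reduction. Conversely, Simulate is solvable in polynomial time with an oracle for Nearest. The instances produced by the reduction have inverse-polynomial margin. PosSLP reduces already to instances with a fixed set of segments and constant margin.*

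**Corollary 4 (Control).** *Finding a $\frac12$-stationary control for the navigation model is at least as hard as Nearest. This holds even if only one force component $x\in[-1,1]$ is free and $\varphi$ is convex with $\varphi''\le1$.*

Thus no polynomial-time method, with or without matrices, solves the hard-constrained navigation problem unless PosSLP is in P.

**Sketch of proof.** The discs first evaluate the circuit. They then form a lattice whose horizontal contact normals are tilted by $\tau M_{il}$, for a tiny $\tau$. One step that presses the lattice together shifts its columns by approximately $\tau^2\xi^*$, and the relay amplifies the answer (Appendix B). For the converse, exponentially many digits suffice by Hölder continuity, and circuits can carry that many (Appendix D).

### 4.3 Do gradient steps suffice?

The next bound is unconditional and concerns general stages.

**Theorem 5 (Gradient lower bound).** *For every $K\ge5$ there is a family of $K$-level problems with a scalar control, state dimension $O(2^K)$, quadratic energies with $I\preceq\nabla_{yy}^2g_i\preceq6I$, and two shared bilinear constraints. Every stage has a point of slack $1$ at bounded distance. Every deterministic method that queries values and gradients needs at least $\lfloor2^K/12\rfloor$ calls on some member to return a $\frac12$-stationary control. One evaluation of $\nabla^2g_1$ identifies the member.*

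**Sketch of proof.** The last $K-1$ stages expose a digit of the first state at a position of order $2^K$. A gradient method learns only a bounded number of digits per call (Appendix C).

### 4.4 Random forces

**Theorem 6 (Smoothed simulation).** *Add independent noise, uniform on $[-w/2,w/2]$ with $0<w\le1$, to every force component. Suppose that every resulting run has margin $\sigma$. An algorithm that reads the binary digits of the noise computes $q^K$ within distance $\delta$, with probability at least $1-\delta$, in time $\operatorname{poly}(L,\log(1/w),\log(1/\delta))$.*

**Corollary 7 (Smoothed control).** *Let the control be the whole force sequence, ranging over a rational box. Suppose that margin $\sigma$ and $0\le\varphi\le\Delta$ hold within sup-distance $2w$ of the box. Let $\varphi_w(x)=\mathbb E\,\varphi(x+U+U')$ for two independent copies $U,U'$ of the noise. An $\epsilon$-stationary control of $\varphi_w$ can be found with probability $2/3$ in time $\operatorname{poly}(L,\Delta,1/w,1/\epsilon)$.*

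The contacts remain hard here, and the dependence on $K\le L$ is polynomial.

**Sketch of proof.** The difference of two nearby projections is the gradient of a small piecewise quadratic function. Its mean is therefore linear in the perturbation, with a singly exponential constant (Appendix D).

## 5 Conclusion

A chain of convex contact steps can be doubly exponentially sensitive, and predicting it is as hard as exact arithmetic. The simplest multi-robot scenes show this, even with a uniform Slater point. Noise in every force removes the computational obstruction.

The results concern the time-stepping scheme (1), not its continuous-time limit. Theorem 3 rules out polynomial time only if Nearest is not in P, whereas Theorems 1 and 5 need no such assumption. We leave open the kinematic model and the exact sensitivity for a fixed number of discs.

---

## A Discs as a calculator

This appendix builds exact arithmetic and a sign amplifier, and then proves Theorem 1 and Corollary 2. Throughout, $h=10^{-3}$, $\nu=(5,-12)/13$, and $\omega(t)=\sqrt{1+t^2}-1$.

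### A.1 Schedules

A *schedule* consists of rational nominal positions $\bar q^i$, with $\bar q^{-1}=\bar q^0$, and rational pushes $f^i$. No disc moves nominally by more than $1/100$ in one step. The forces are
$$a^i=\bar q^i-2\bar q^{i-1}+\bar q^{i-2}+f^i.$$
In terms of the deviation $\delta^i=q^i-\bar q^i$, the target is
$$T^i=\bar q^i+f^i+2\delta^{i-1}-\delta^{i-2}.\tag{3}$$
While a disc has no push and no active constraint, its deviation is an affine function of time, called its *signal*. A disc *holds* $z$ if its signal is the constant $(z,0)$. It is *blank* if it holds $0$.

Two facts let us ignore distant edges.

1. The nominal slack of an edge is at least its nominal clearance before the step, minus the nominal displacements of its discs.
2. Deviations of at most $\varepsilon\le1/100$ per disc change a slack by at most $10\varepsilon$. This follows from the formula for $\operatorname{sl}_e$, because a unit normal is $2$-Lipschitz in the relative position at distances above $1/2$.

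To compute a step, it therefore suffices to verify the optimality conditions for the nearby edges. In particular, a disc can follow any rational polygonal route of clearance $\rho\le h$ in steps of length at most $\rho/4$. If the deviations stay below $\rho/40$, every slack is at least $\rho/4$ and every signal is preserved exactly.

A *station* has a *ready* position with positive clearances and a nearby *contact* position. A *press* moves the nominal position from ready to contact, possibly keeps it there for a second step, and then moves it back.

Unless stated otherwise, the steps ending at the contact position use the push $-h\sum_e\nabla D_e$. The sum is over designated *pressed* edges, whose nominal slacks vanish, and the gradients are taken at the ready position. At zero deviation the projection is then the contact position, with multiplier $h$ on each pressed edge. If the pressed gradients are independent and no other edge is tight, the pressed edges stay active for all small deviations.

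A *stop* with unit normal $n$ for a point $\bar y$ is the segment of length $1/25$ centered at $\bar y-n$ and perpendicular to $n$. If a disc's previous position is within $1/50$ of $\bar y$, the stop imposes exactly $\langle n,y-\bar y\rangle\ge0$.

### A.2 Auxiliary lemmas

Place three long walls far apart, with directions $(1,0)$, $(0,1)$ and $(3,4)/5$. A disc is ready at clearance $h$ and is pressed perpendicularly to clearance $0$. The vertical wall has room for four discs. By (3), a pressed step applies an orthogonal projection $P$ to the extrapolated deviation. This gives three primitives.

- **Slide.** A two-step press at times $j$ and $j+1$ replaces the signal $\delta(\cdot)$ by its projection $P\delta(\cdot)$ on the wall direction. Indeed, $\delta^j=P\delta(j)$ and $\delta^{j+1}=P(2P\delta(j)-\delta(j-1))=P\delta(j+1)$.
- **Tap.** A one-step press on the vertical wall at time $j$ replaces a horizontal signal $\zeta$ by $i\mapsto\zeta(j-1)(j-i)$. The disc can be tapped again at time $j+2$.
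- **Average.** Put $k\le13$ discs with horizontal signals in a horizontal row with gaps $h$, and press them together for two steps. Their normals are exactly horizontal, and $P$ replaces the horizontal deviations by their mean. As for a slide, each disc receives the mean signal.

**Lemma 8 (Linear operations).** *For small signals, each of the following takes a bounded number of steps and of blank helper discs:*

1. *erasing a signal, or loading a small rational constant;*
2. *turning a horizontal signal $\zeta$ into the vertical signal $\frac{12}{25}\zeta$, or conversely;*
3. *copying or adding held numbers, or multiplying one by a fixed rational whose denominator has no prime factor above $13$;*
4. *producing a disc that holds the slope of the horizontal or vertical part of a given signal.*

*Proof.* Slides on the vertical and horizontal walls erase a signal. Pushes $(z,0)$ and $(-z,0)$ in consecutive free steps load $z$. A slide on the slanted wall followed by a slide on an axis-parallel wall gives item 2.

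Now let two discs carry the same horizontal signal $\zeta$. Tap the first at time $j'$. Tap the second at times $j$ and $j+2$. Then average them. Both end with the signal
$$i\mapsto\tfrac12\bigl[\zeta(j'-1)(j'-i)+\zeta(j-1)(i-j-2)\bigr].\tag{4}$$

If a disc holds $z$, averaging it with a blank gives two discs with $\zeta=z/2$. For $j'=j+2+4k$ with any integer $k$, the signal (4) is the constant $kz$. This gives copying and integer multiples. Averaging with $k-1$ blanks divides by $k$. Averaging two numbers and doubling adds them. This proves item 3.

For $j'=j$, the signal (4) is the constant $-\zeta(j-1)$. To read a slope, isolate the desired part by a slide and make it horizontal by item 2. Average it with three blanks. Apply (4) with $j'=j$ to one pair, and one step later to the other pair. Then subtract and rescale. $\square$

The *corner station* of level $\ell\in\{0,-h\}$ has ready position $\bar p=(5h,h)$ and two obstacles. One is the floor stop with normal $(0,1)$ for the point $(0,\ell)$. The other is the vertical unit segment with lower endpoint $o=\bar p-(1+h)\nu$. A disc arrives horizontally from the right, with clearance at least $h$.

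Put $H=\frac5{13}(1+h)$ and $H'=\frac{12}{13}(1+h)$, so that $o=(5h-H,\,h+H')$. If the disc holds $s$, its previous position is $o+(H+s,-H')$. At a new position $(u,\ell)$, the constraint of the vertical segment reads
$$u\ge\kappa_\ell(s):=o_1+\frac{\sqrt{(H+s)^2+H'^2}+H'(\ell-o_2)}{H+s}.$$
Direct computation gives
$$\kappa_0(0)=0,\qquad\kappa_0'(0)=\frac{12h}{1+h},\qquad\kappa_0(s)-\kappa_{-h}(s)=\frac{hH'}{H+s}.\tag{5}$$

The contact position is $\bar y=(\kappa_\ell(0),\ell)$, and both edges are pressed. We have $\langle\nu,\bar y-o\rangle=1$ and $\|\bar y-\bar p\|\le8h$. In the return step, the vertical segment therefore has nominal slack
$$\frac{1+h}{\|\bar y-o\|}-1\ge\frac{1+h}{\sqrt{1+64h^2}}-1\ge\frac h2.$$
The floor has slack at least $h$, so the return step is free.

**Lemma 9 (Exact products).** *The product of two small held numbers can be computed exactly in a bounded number of steps.*

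*Proof.* A one-step press sends a disc holding a small $s$ to $(\kappa_\ell(s),\ell)$. Its new signal has slope $\kappa_\ell(s)-\kappa_\ell(0)-s$. Do this at both levels with $s=Hz$, read the two slopes, and subtract. By (5), the result is $\frac{12h}5r(z)$, where $r(z)=\frac1{1+z}-1$. Hence $r$ can be computed exactly. Finally,
$$r\Bigl(\frac{r(z)+r(-z)}2\Bigr)=-z^2,\qquad zz'=\frac{(z+z')^2-(z-z')^2}4.\qquad\square$$

**Lemma 10 (Relay).** *Given small held numbers $s$ and $\alpha>0$ with $|s|\ge\alpha^2$, a bounded number of steps produce a number $s'$ with the sign of $s$ and with $\alpha\le|s'|\le3\alpha$.*

*Proof.* First multiply $s$ by $1/h$, so that $|s|\ge\alpha^2/h$.

*The station.* A right disc uses a new corner station of level $0$. A left disc has ready position $(-1+h,h)$ and contact position $(-1,0)$, with a stop of normal $(1,0)$ for the latter. The left disc arrives along the ray $(-1+h,-\frac12)+\mathbb R_+(-1,-2)$ and then moves straight up. This route has clearance at least $h$.

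Four edges matter: the two corner edges, the left stop, and the pair of discs. All others have clearance above $1/10$. In the return step, the four have nominal slack at least $h/2$.

Let the right disc hold $s$, and give the left disc the constant signal $(0,\alpha)$. Press for one step with pushes $(-h,-h)$ and $(-h,0)$. The targets are $(s-h,-h)$ and $(-1-h,\alpha)$.

The pair normal is proportional to $(1,-t)$, where $t=\alpha/(1+4h+s)\in[0.99\alpha,\alpha]$. We show that the new positions have the form $(u,0)$ and $(-1,v)$. At such positions both stops are tight, and the other two constraints are
$$u\ge\kappa_0(s),\qquad u+tv\ge\omega(t).\tag{6}$$

*Case $s>0$.* Take $u=\kappa_0(s)$ and $v=\alpha$. The right disc is displaced from its target by a vector close to $(h,h)$, which is a positive combination of the two corner normals. The left stop has multiplier $h$. The pair constraint holds because $\kappa_0(s)\ge0$ and $t\alpha\ge t^2\ge\omega(t)$. So this point is the projection. The vertical signal of the left disc has slope $0$.

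*Case $s<0$.* Take
$$\lambda=\frac{h-s+\omega(t)-t\alpha}{1+t^2},\qquad u=s-h+\lambda,\qquad v=\alpha+t\lambda.$$
For small inputs, $\lambda\in[0.9h,1.1h]$. The second constraint in (6) is tight. The stationarity equations hold with multiplier $\lambda$ on it, $h+t\lambda$ on the floor, and $h+\lambda$ on the left stop.

Moreover $u\ge-tv\ge-2\alpha^2$, while (5) gives $\kappa_0(s)\le10hs\le-10\alpha^2$. So the first constraint in (6) holds, and this point is the projection. The vertical slope of the left disc is $t\lambda\in[0.89h\alpha,1.1h\alpha]$.

Read this slope $k$ and output $s'=\alpha-3k/h$. In the first case $s'=\alpha$. In the second, $s'\in[-2.3\alpha,-1.6\alpha]$. $\square$

### A.3 Proofs of the main results

**Programs.** Place the stations far apart in a bounded region, with parking spots for a fixed number of helper discs. Well below them, keep a *store* of discs on a horizontal line with spacing $3$. The store is translated rigidly to bring a chosen disc to a fixed pickup point. Moving to a neighboring disc takes $O(1)$ steps. Helpers are erased after each instruction.

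An instruction from Lemmas 8–10 takes $O(1)$ steps, during which the deviations of its discs are at most a constant multiple of its largest operand. Hence there is a constant $\varepsilon_0\in(0,h/2]$ such that every program whose operands have size at most $\varepsilon_0$ is executed exactly. Its schedule does not depend on the values held and is computable in polynomial time.

The run has constant margin. As the Slater point, use the ready position for the discs being pressed and the new position for all others.

Fix a power of two $\beta_0\le\varepsilon_0/4$, and put $\beta_{j+1}=\beta_j^2$.

**Lemma 11 (Output).** *Suppose a disc holds $s$ with $\beta_k\le|s|\le\varepsilon_0$, where $k\ge1$. With $k$ consecutive blank store discs, starting at the pickup point, $O(k)$ further steps end with $|X|\ge2$ and $\operatorname{sign}X=\operatorname{sign}s$. With $O(1)$ store discs, $O(k^2)$ steps suffice.*

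*Proof.* Write $\beta_0,\dots,\beta_{k-1}$ on consecutive store discs by repeated squaring. Apply the relay with $\alpha=\beta_{k-1},\dots,\beta_0$ in turn. After the relay with $\beta_j$ we have $\beta_{j-1}^2=\beta_j\le|s|\le3\beta_j$, so the next relay applies. With a bounded store, recompute each helper from $\beta_0$. At the end, $\beta_0\le|s|\le3\beta_0\le h/2$.

Copy $-s$ to disc 1 and tap it at time $j$ on a separate vertical wall with empty space to its right. Its signal becomes $s(i-j)$. Move its nominal position to the right by $h$ per step. Its clearance grows by at least $h/2$ per step, so the motion is free. After $2/\beta_0$ steps, its deviation has the sign of $s$ and size at least $2$, and its clearance is at least $6$. Choose its final nominal position as the origin. $\square$

*Proof of Theorem 1.* Start one disc with deviation $(\beta_k,0)$ in one run and $(-\beta_k,0)$ in the other, and apply Lemma 11. The starts differ by $2\beta_k\le2^{-2^k}$. Take $k=\Theta(K)$, or $k=\Theta(\sqrt K)$ for a bounded store, and pad the beginning with idle steps. $\square$

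*Proof of Corollary 2.* Let $W(p,y)$ be the wall term of (2), with $p=q^{i-1}$. For some $A=\operatorname{poly}(K)(1+k_{\rm wall})$,
$$\|\nabla_yW(p,y)\|\le A(1+\|y\|),\qquad\|\nabla_yW(p,y)-\nabla_yW(p',y)\|\le A(1+\|y\|)\|p-p'\|.$$
Strong convexity and the first bound give $\|q^i-T^i\|\le A(1+\|T^i\|)$. So all soft states have norm at most $A^{O(K)}$. Strong convexity and the second bound then show that one step multiplies the distance between two runs by at most $A^{O(K)}$.

The two predictions differ by at least $2$. Hence $2\le A^{O(K^2)}\,2^{-2^{c_0K}}$, which gives the claim. $\square$

## B One step solves a nearest-point problem

This appendix proves the hardness half of Theorem 3 and Corollary 4.

**Idea of the proof.** Tilting a contact by $t$ lengthens its row by about $t^2/2$, minus $t$ times the vertical shear across it. A last tilted contact cancels the known quadratic terms. A row of fixed length then imposes one linear inequality on the shears, and the projection picks the smallest shears that satisfy all rows.

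### B.1 Hard instance construction

Let all entries of $M$ and $b$ have size at most $1$. Let $\lambda\ge0$ be a multiplier for $\xi^*$, so that $\xi^*=M^\top\lambda$ and $\lambda^\top(M\xi^*-b)=0$. Put $R=3m+2n+3$, and let $\eta$ be the largest power of two with $\eta\le h/R$.

Let $B$ bound $m$, $n$, $1/\eta$, $\|\xi^*\|$ and $\|\lambda\|_1$. In this subsection, $O(\cdot)$ hides a fixed power of $B$. Let $0<\theta\le B^{-C}$ for a large absolute constant $C$, and put $\tau=\theta^2$.

**The lattice.** Put a disc at each site $(j,k)$ with $1\le j\le2n$ and $1\le k\le3m$. The row $k=3i$ is the $i$th *long row*, and it has three more discs, at $j=2n+1,2n+2,2n+3$. The contact position of a disc is its site, except that the last disc of a long row is raised by $\eta$. The obstacles are:

- the left wall $\{0\}\times[0,3m+1]$;
- in each long row, a stop with normal $(0,1)$ for disc $2n+2$;
- in each long row, stops with normals $(0,1)$ and $\nu$ for disc $2n+3$.

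The ready position of site $(j,k)$ is $(1+\eta)(j,k)+R\eta(5,1)$, which is within $7h$ of the contact position.

The *listed* edges join lattice neighbors, the first column to the left wall, and each stop to its disc. They have ready clearance at least $\eta$; for the slanted stop this uses $\langle\nu,(5,1)\rangle=1$ and $k\le R$. In the return step they have nominal slack at least $\eta/2$.

Every other edge has clearance above $1/20$ in both positions and can be ignored. The closest such edge joins disc $2n+2$ to the slanted stop, whose center is at distance about $\sqrt{208}/13>1.1$.

**Assembly.** The last disc of each long row enters horizontally from the right. Every other disc descends along the ready line of the first column and then moves right along its own row. Fill the columns from right to left, each from bottom to top. All these routes have clearance at least $\eta$. After the press, the discs of the bottom row can leave downward.

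**Tilts.** Let $i_0$ be the time of the press. In long row $i$, put
$$t_{2l-1}=\tau M_{il}\quad(1\le l\le n),\qquad\eta\,t_{2n+2}=\frac{\tau^2}2\sum_lM_{il}^2-\tau^3(b_i-\theta),$$
and $t_j=0$ otherwise. Let $\zeta_1=0$ and $\zeta_{j+1}=\zeta_j+(1+\eta)t_j$. Give disc $j$ the vertical signal that equals $\zeta_j$ at time $i_0-1$ and $0$ at time $i_0$. The discs of the other rows are blank.

At the press, the normal between discs $j$ and $j+1$ of a long row is then proportional to $(1,t_j)$. All other listed normals have their nominal values. By (3), the target contains no deviation.

Press for one step. The pressed edges are the vertical neighbor pairs and the stops. Let $(u,v)$ be the resulting horizontal and vertical displacements from the contact positions. Using the bottom row, define $\xi_l=(v_{2l}-v_{2l-1})/\tau^2$.

**Lemma 12 (Lattice step).** *We have $\|(u,v)\|=O(\tau^2)$ and $\|\xi-\xi^*\|^2=O(\theta)$.*

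*Proof.* Up to a constant, the step minimizes
$$\mathcal E=\tfrac12\|u\|^2+\tfrac12\|v\|^2+hS,$$
where $S$ is the sum of the slacks of the pressed edges. In a long row, the horizontal constraints are $u_1\ge0$ and
$$u_{j+1}-u_j\ge\omega(t_j)-t_j(v_{j+1}-v_j)-\eta t_j\mathbf 1_{j=2n+2}\qquad(1\le j\le2n+2).\tag{7}$$
In the other rows they are $0\le u_1\le\dots\le u_{2n}$. Since $\omega(t)=t^2/2+O(t^4)$ and $t_{2n+2}=O(\tau^2)$, the right sides of (7) in long row $i$ sum to
$$\tau^3(b_i-\theta)-\tau\sum_lM_{il}(v_{2l}-v_{2l-1})-t_{2n+2}(v_{2n+3}-v_{2n+2})+O(\tau^4).\tag{8}$$
Define $u_j^\circ=\frac{\tau^2}2\sum_{l:\,2l\le j}M_{il}^2$ for $j\le2n+2$ in long row $i$, and $u^\circ=0$ for all other discs.

*A comparison point.* Set $v=-\tau^2\xi_l^*/2$ on column $2l-1$ and $v=\tau^2\xi_l^*/2$ on column $2l$. Set $v=0$ on the extra discs, and $u=0$ outside the long rows. In a long row, set $u_1=u_{2n+3}=0$ and make (7) tight for $j\le2n+1$.

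The last constraint in (7) then asks that (8) be nonpositive. It is at most $-\tau^3\theta+O(\tau^4)<0$. So the point is feasible. It has $S=0$ and $u=u^\circ+O(\tau^3)$. Hence the minimizer satisfies
$$\mathcal E\le\tfrac12\|u^\circ\|^2+\tfrac{3m}4\tau^4\|\xi^*\|^2+O(\tau^5).\tag{9}$$

*Near feasibility.* By (9), the minimizer has $\|(u,v)\|=O(\tau^2)$ and $S=O(\tau^4)$. Every pressed slack is nonnegative, so each is $O(\tau^4)$. Thus $v$ is constant on each of the first $2n$ columns up to $O(\tau^4)$. In each long row, $v_{2n+2}$, $v_{2n+3}$ and $u_{2n+3}$ are $O(\tau^4)$.

Summing (7) shows that (8) is at most $u_{2n+3}-u_1\le O(\tau^4)$. Therefore $(M\xi)_i\ge b_i-\theta-O(\tau)\ge b_i-2\theta$.

*Near optimality.* Partial sums of (7) give $u_j\ge u_j^\circ-O(\tau^3)$ for $j\le2n+2$. Since $u^\circ\ge0$, we get $\|u\|^2\ge\|u^\circ\|^2-O(\tau^5)$. In each of the $3m$ rows,
$$v_{2l-1}^2+v_{2l}^2\ge\tfrac12(v_{2l}-v_{2l-1})^2\ge\tfrac12\tau^4\xi_l^2-O(\tau^6).$$
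Comparing with (9) gives $\|\xi\|^2\le\|\xi^*\|^2+O(\tau)$.

Finally, $\langle\xi^*,\xi-\xi^*\rangle=\lambda^\top(M\xi-b)\ge-2\theta B$. Hence
$$\|\xi-\xi^*\|^2=\|\xi\|^2-\|\xi^*\|^2-2\langle\xi^*,\xi-\xi^*\rangle=O(\theta).\qquad\square$$

### B.2 Proofs of the main results

*Proof of Theorem 3, hardness.*

*Step 1 (Evaluating the circuit).* After $j$ operations of the input program, every value has size at most $2^{2^j}$. At that point, store each value multiplied by $\beta_j$. The stored numbers have size at most $(2\beta_0)^{2^j}\le\varepsilon_0/2$.

A product of two stored numbers already carries the factor $\beta_{j+1}$. The old values are brought to that scale by multiplying them by $\beta_j$, and sums are formed afterwards. The discs therefore compute a common positive multiple of $(M,b,c,\gamma)$. This changes neither $\xi^*$ nor the answer, so we give the scaled data the same names.

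*Step 2 (Scales).* The scaled data are rationals of bit length $2^{\operatorname{poly}}$. Choose $\lambda$ supported on linearly independent tight rows, and apply Cramer's rule to their Gram matrix. This gives a polynomially bounded $J$, computable from the input length, such that $B=1/\beta_J$ satisfies the bounds of Section B.1 and
$$\langle c,\xi^*\rangle-\gamma\le0\qquad\text{or}\qquad\langle c,\xi^*\rangle-\gamma\ge2/B.$$
Put $\theta=\beta_{J+C'}$ for a large absolute constant $C'$. Lemma 12 then gives $|\langle c,\xi-\xi^*\rangle|\le1/(2B)$.

*Step 3 (Loading the lattice).* Compute the numbers $\zeta_j$. Multiplication and division by $\eta$ are repeated halving and doubling.

To create the signal $i\mapsto z(i_0-i)$, tap a disc holding $2z$ at some time $j$ and average it with a disc holding $2z(i_0-j)$. Then turn the signal vertical, having multiplied $z$ by $25/12$ beforehand.

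Multiplication by $i_0-j$ takes $O(\log i_0)$ instructions. So we can reserve a time slot of polynomial length for each disc, fix $i_0$ and all tap times in advance, and fill the unused time with idle steps.

The run has polynomial length. The deviations of the lattice discs therefore stay below $\tau$ times a fixed power of $B$ throughout, which is far below $\eta$. All transport steps are free, and the margin is $\Omega(\eta)$.

*Step 4 (Reading the answer).* After the press, the vertical slopes of the bottom row are the numbers $v_j$. Read them and compute
$$s=\sum_lc_l(v_{2l}-v_{2l-1})-\tau^2(\gamma+\beta_J)=\tau^2\bigl(\langle c,\xi\rangle-\gamma-1/B\bigr).$$
This number is positive exactly for yes-instances, and $|s|\ge\tau^2/(2B)\ge\beta_{J+C'+3}$. Lemma 11 completes the reduction.

For PosSLP with output $Z$, apply Step 1 to the integer $2Z-1$ and then use Lemma 11. No lattice is needed, so the scene is fixed and the margin is constant. $\square$

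*Proof of Corollary 4.* Add $x\in[-1,1]$ to the last horizontal force on disc 1, and put its goal at the origin. The last step remains free, so
$$\varphi(x)=\sqrt{1+(X+x)^2}+\text{const}.\tag{10}$$
Since $|X|\ge2$, the derivative has the sign of $X$ and size at least $1/\sqrt2$ on $[-1,1]$. Every $\frac12$-stationary control is therefore within $\frac12$ of $-\operatorname{sign}X$. $\square$

## C Lower bound for gradient methods

*Proof of Theorem 5.*

*The hidden digit.* Put $k=\lfloor2^K/12\rfloor$. Let $A_\pm$ be the $k\times k$ tridiagonal matrices with off-diagonal entries $-1$ and diagonal $(4,\dots,4,4\pm1)$. Their eigenvalues lie in $[2,6]$. Since $A_+-A_-=2e_ke_k^\top$ and $(A_\pm^{-1})_{1k}=1/\det A_\pm$,
$$(A_-^{-1})_{11}-(A_+^{-1})_{11}=\frac2{\det A_-\det A_+}\ge2\cdot36^{-k}.$$
Let $\bar s$ be the mean of the two entries on the left. For $U\in\mathbb R^{2k\times k}$ with orthonormal columns and first column $e_1$, put $A=4I+U(A_\pm-4I)U^\top$.

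*The family.* A state is $y=(u,a,v,z)\in\mathbb R^3\times\mathbb R^{2k-1}$, and $y_0=0$. The constraints are $u\pm(p_av-p_v)\le0$, where $p$ is the previous state. With $\alpha_i=2^{-2^{K-1-i}}$ and $w=(v+\bar s,z)$, let
$$g_1=\tfrac12(u-1)^2+\tfrac12(a-\alpha_1)^2+\tfrac12w^\top Aw-w_1,$$
$$g_i=\tfrac12(u-1)^2+\tfrac12(a-\alpha_i)^2+\tfrac12v^2+\tfrac12\|z\|^2\qquad(i\ge2).$$
The loss is $F=\sqrt{1+(4v_K+x)^2}$ on $\mathcal X=[-1,1]$.

*Amplification.* The first stage gives $v_1=(A_\pm^{-1})_{11}-\bar s$. Its sign depends on the choice of $\pm$, and $1\ge|v_1|\ge2^{-6k}\ge\alpha_1^2$. At stage $i+1$, eliminating $u$ leaves the minimization of
$$\tfrac12\bigl(1+|\alpha_iv-v_i|\bigr)^2+\tfrac12v^2.$$
If $\alpha_i^2\le v_i\le1$, this function decreases for $v<\alpha_i$ and increases for $v>1$. Hence $\alpha_{i+1}^2=\alpha_i\le v_{i+1}\le1$. Negative $v_i$ are symmetric. It follows that $v_K$ has the sign of $v_1$ and $|v_K|\ge\frac12$.

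By (10) with $X=4v_K$, no control is $\frac12$-stationary for both signs. The point with $(u,v)=(-2,0)$ has slack at least $1$ at every stage.

*The oracle.* We use the resisting rotation of Nemirovski & Yudin (1983). Only $g_1$ depends on the member. At its $t$th query $w^{(t)}$, for $t<k$, choose column $t+1$ of $U$ orthogonal to the earlier columns and to $w^{(1)},\dots,w^{(t)}$. If the method stops early, choose the remaining columns orthogonal to all its queries.

Then $Aw^{(t)}$ depends only on the first $t+1$ columns, and it does not depend on the last diagonal entry of $A_\pm$. A method that makes fewer than $k$ calls receives the same replies for both signs. It therefore fails on one of them. $\square$

## D Upper bounds

This appendix proves the second half of Theorem 3, Theorem 6 and Corollary 7.

### D.1 Auxiliary lemma

**Lemma 13 (Nearby polyhedra).** *Let $P,P'\subset\mathbb R^n$ be defined by affine inequalities $\ell_e\ge0$ and $\ell_e'\ge0$ for $1\le e\le E$. Suppose that $\ell_e(z)\ge\sigma$ and that $|\ell_e-\ell_e'|\le\varepsilon\le\sigma/2$ on the ball of radius $R$ around $z$, for all $e$. Put $\vartheta=2\varepsilon/\sigma$.*

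1. *For every $T$ in this ball, $\|\operatorname{proj}_PT-\operatorname{proj}_{P'}T\|\le3R\sqrt\vartheta$.*
2. *If $T$ is uniform on an axis-parallel cube of side $w$ in this ball, then $\mathbb E\|\operatorname{proj}_PT-\operatorname{proj}_{P'}T\|\le n2^{E+2}R^2\vartheta/w$.*

*Proof.* Let $y$ and $y'$ be the two projections. Both lie in the ball, since $z\in P\cap P'$. The point $\hat y=(1-\vartheta)y+\vartheta z$ satisfies $\ell_e'(\hat y)\ge-\varepsilon+\vartheta\sigma/2=0$, so $\hat y\in P'$. By convexity, $\|\hat y-T\|^2\le\|y-T\|^2+\vartheta R^2$. The same argument applies with $P$ and $P'$ exchanged. Hence
$$\phi(T):=\tfrac12\operatorname{dist}(T,P)^2-\tfrac12\operatorname{dist}(T,P')^2\quad\text{satisfies}\quad|\phi(T)|\le\tfrac12\vartheta R^2.$$
The projection inequality gives $\|\hat y-y'\|^2\le\|\hat y-T\|^2-\|y'-T\|^2\le2\vartheta R^2$. Together with $\|\hat y-y\|\le\vartheta R$, this proves item 1.

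For item 2, note that $\nabla\phi=\operatorname{proj}_{P'}-\operatorname{proj}_P$. The points that project to the relative interior of a given face form a convex set, on which the projection is affine. Each polyhedron has at most $2^E$ nonempty faces.

On a line segment, $\phi$ therefore has at most $2^{E+1}$ quadratic pieces and at most $2^{E+2}$ monotone pieces. Its variation on a segment in the ball is at most $2^{E+2}\vartheta R^2$. Integrating along coordinate lines gives $\mathbb E|\partial_j\phi|\le2^{E+2}\vartheta R^2/w$. Sum over $j$. $\square$

### D.2 Proofs of the main results

Since $q^{i-1}\in C(q^{i-1})$, we have $\|q^i-q^{i-1}\|\le\|q^{i-1}-q^{i-2}\|+\|a^i\|$. So all positions and targets have norm at most $2^{\operatorname{poly}(L)}$.

Call $(\tilde q^i)$ an *$\epsilon$-run* if each $\tilde q^i$ is within $\epsilon$ of the projection of $2\tilde q^{i-1}-\tilde q^{i-2}+a^i$ on a polyhedron whose coefficients are within $\epsilon$ of those of $C(\tilde q^{i-1})$. Put
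$$e_i=\max\Bigl\{\epsilon,\ \max_{j\le i}\|\tilde q^j-q^j\|\Bigr\}.$$

The coefficients of $C(p)$ are Lipschitz near collision-free configurations. By Lemma 13(1) and the nonexpansiveness of projections, there is a number $\Lambda\ge1$, polynomial in $N$, $1/\sigma$ and the bound on the coordinates, with the following property. If $e_{i-1}\le1/\Lambda$, then the approximate polyhedron is nonempty and $e_i\le\Lambda\sqrt{e_{i-1}}$. By induction,
$$e_K\le\Lambda^2e_0^{\,2^{-K}}\qquad\text{whenever the right side is at most }1/\Lambda.\tag{11}$$

*Proof of Theorem 3, membership.* By (11), it suffices to compute an $\epsilon$-run with $\epsilon=2^{-2^{\operatorname{poly}(L)}}$. Represent each rational as a quotient of two integers computed by one growing straight-line program. An arithmetic operation adds $O(1)$ lines. A comparison is a PosSLP query, and hence a Nearest query.

The coefficients of $C(\tilde q^{i-1})$ require arithmetic, comparisons, and square roots of numbers in $[1/4,2^{\operatorname{poly}(L)}]$. Heron's iteration converges quadratically, so it reaches the required accuracy in polynomially many operations.

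To project exactly on the resulting polyhedron, move the target to the origin and clear denominators. For each row, ask the oracle whether $(M\xi^*)_e>b_e$. This identifies the tight rows. The point $\xi^*$ lies in their span, so it is the least-norm solution of the tight equations. Gaussian elimination finds it with polynomially many operations and comparisons.

After $K$ steps, one more comparison gives the sign of $X$. $\square$

*Proof of Theorem 6.* Compute an $\epsilon$-run by rounding the coefficients, the noise and the states to $\log(1/\epsilon)+\operatorname{poly}(L)$ bits. Each projection is a rational convex quadratic program, which is solvable in polynomial time (Kozlov et al., 1979).

Condition on the noise before step $i$. This fixes both polyhedra, while the exact target is uniform on a cube of side $w$. If $e_{i-1}\le1/\Lambda$, Lemma 13(2) gives
$$\mathbb E[e_i\mid\text{past}]\le\Lambda'e_{i-1},\qquad\Lambda'=2^{\operatorname{poly}(L)}/w.$$
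By Markov's inequality, $e_i\le(K\Lambda'/\delta)e_{i-1}$ except with probability $\delta/K$.

Choose $\epsilon=\delta\Lambda^{-1}(K\Lambda'/\delta)^{-K}$. Then, with probability at least $1-\delta$, every $e_i$ is at most $\delta/\Lambda$. The number of bits $\log(1/\epsilon)$ is polynomial in $L$, $\log(1/w)$ and $\log(1/\delta)$. $\square$

*Proof of Corollary 7.* Each second partial derivative of the density of $U+U'$ is a measure of total variation at most $4/w^2$. Hence $\nabla\varphi_w$ is Lipschitz near the box with constant $\ell=1+8NK\Delta/w^2$.

Condition on $U'$ and apply Theorem 6. With Hoeffding's inequality, this evaluates $\varphi_w$ to any inverse-polynomial accuracy, with any inverse-polynomial failure probability. Finite differences then give $\nabla\varphi_w$ within $\epsilon/10$.

Run projected gradient descent with step $1/\ell$ and these estimates. Let $x^+$ be the next iterate, and stop at $x$ when $r:=\ell\|x^+-x\|\le\epsilon/2$. Before stopping, the descent lemma shows that each step lowers $\varphi_w$ by at least
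$$\frac{r^2}{2\ell}-\frac{\epsilon r}{10\ell}\ge\frac{\epsilon^2}{20\ell}.$$
So the method stops within $20\ell\Delta/\epsilon^2+1$ iterations.

At the output, the exact residual $t^{-1}\|x-\operatorname{proj}_{\mathcal X}(x-t\nabla\varphi_w(x))\|$ is at most $0.6\epsilon$ for $t=1/\ell$. This residual is nonincreasing in $t$, a standard fact proved in Pan (2026, Appendix A). It is therefore at most $\epsilon$ for $t=1$. $\square$
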